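\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Measuring the inefficiency of Gaussian markets\\ with multi-scale lead-lag relationships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-scale lead-lag model of Hayashi and Koike, two Brownian motions have a separate correlation and a separate lag at each dyadic time scale. We take these Brownian motions as prices, observed continuously and traded with a constant bid-ask spread, and we assume that the correlations are bounded away from $\pm1$. We determine three long-run rates: the largest profit from bounded positions, the optimal growth rate of wealth, and the optimal error exponent for testing market efficiency. Up to constant factors in the rates and in the spread, the first is an explicit function of the correlations and lags, and the other two are its square. If the correlations tend to zero slowly at fine scales and one asset leads by much more than the scale, we obtain exact asymptotics for small spreads. The growth rate and the error exponent are then both equivalent to $\pi^2/12$ times the squared profit. The proofs rest on two-sided bounds for a continuous Gaussian price observed with Gaussian side information, with jointly stationary increments.
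\end{abstract}

\section{Introduction}

Two prices can each look like a random walk while one of them helps to forecast the other. Such a \emph{lead-lag relationship} is of interest for two reasons, both stated at the outset by Hayashi and Koike \cite{HK2017}: it may contradict market efficiency, and it may be a source of profit. Neither conclusion follows from a lag estimate alone. At a very fine time scale there are many opportunities to trade, but each price move is small compared with the bid-ask spread. Huth and Abergel \cite{HA2014}, for instance, found clear predictability in tick data that a simple strategy could not turn into profit because of the spread. This paper asks how much profit, and how much evidence against efficiency, a given multi-scale lead-lag structure contains.

Continuous-time work on lead-lag relationships has mostly concerned inference on the lag; see \cite{HRY2013,Koike2016,HK2016,HK2017,SHK2026}. The framework of \cite{HK2016,HK2017} is a bivariate Gaussian process $B=(B^1,B^2)$ with stationary increments such that
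\begin{enumerate}[label=(\Roman*)]
\item each component is a two-sided standard Brownian motion,
\item the cross-spectral density is
\begin{equation}\label{csd}
f(\lambda)=\sum_{j\in\mathbb Z}R_je^{-\sqrt{-1}\theta_j\lambda}1_{\Lambda_j}(\lambda),\qquad
\Lambda_j=\{\lambda:2^j\pi<|\lambda|\le2^{j+1}\pi\}.
\end{equation}
\end{enumerate}
Here $R_j\in[-1,1]$ is the correlation and $\theta_j\in\mathbb R$ is the lag at the time scale $2^{-j}$. A positive lag means that $B^1$ leads. The original model has $R_j=0$ for $j<0$.

Hayashi and Koike \cite{HKarb} proved that exponential prices driven by $B$ admit no arbitrage under proportional costs if $\limsup_{j\to\infty}|R_j|<1$. That result is qualitative. Quantitative results on trading with frictions are available in other models. De Lataillade et al.\ \cite{LDPB2012} treat linear costs and bounded positions with a Markovian predictor. Guasoni et al.\ \cite{GNR2019} treat fractional Brownian motion under price impact, and Bank et al.\ \cite{BDR2022} treat a trader who sees a fixed time ahead, also under price impact. Czichowsky et al.\ \cite{CPSY2018} prove finiteness of utility and existence of shadow prices for fractional prices under proportional costs. These results do not give the value of the model \eqref{csd}, which is in general neither Markovian nor a semimartingale.

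The main contribution of this paper is to determine that value when the prices are $B^1$ and $B^2$, they are observed continuously, and $\sup_j|R_j|<1$. For a half-spread $\eps$ we consider three rates per unit of time. The first, $V(\eps)$, is the largest expected profit with positions bounded by one. The second, $K(\eps)$, is the optimal growth rate of wealth. The third, $I(\eps)$, is the best exponential rate for the significance level of consistent tests of market efficiency. Theorem \ref{thm:explicit} gives an explicit function $v$ of the parameters such that, for every $\eps>0$,
\[
V\approx v,\qquad K\approx v^2,\qquad I\approx v^2,
\]
where $\approx$ allows constant factors in the value and in the argument. The constants depend only on $\sup_j|R_j|$, and the lags are arbitrary. Theorem \ref{thm:exact} gives exact asymptotics. If $R_j\to0$, $|R_{j+1}/R_j|\to1$ and $2^j\theta_j\to+\infty$ as $j\to\infty$, it identifies the leading term of $V$ and shows that
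\[
K(\eps)\sim I(\eps)\sim\frac{\pi^2}{12}V(\eps)^2\qquad\text{as }\eps\to0.
\]
Both results build on Theorem \ref{thm:general} and its proof. That theorem gives two-sided bounds with universal constants for one traded asset in any continuous Gaussian market with stationary increments; the lower bound on $I$ also needs mixing.

The results affect how scale-by-scale lags should be read. If the correlations decay like a power of the time scale, the small-spread orders of all three rates do not depend on the lags, and they are the same when every lag is zero. If the correlation is constant and the lags are proportional to the scale, then trading the leader yields the same order of profit as trading the lagger.

Section \ref{sec:setting} describes the market, and Section \ref{sec:measures} defines the three rates. The theorems are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. Section \ref{sec:conclusion} gives concluding remarks. The proofs occupy Section \ref{sec:proofs} and the Appendix.

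\section{Setting}\label{sec:setting}

A \emph{Gaussian market} is a continuous centered Gaussian process $B=(B_t)_{t\in\mathbb R}$ in $\mathbb R^p$ with stationary increments and $B_0=0$. Its first $n\in\{1,2\}$ components form the vector $X$ of traded prices, and the other components are side information. Let $\F_t$ be the completed $\sigma$-field generated by the increments of $B$ before time $t$. By Lemma \ref{lem:filtration}, this filtration is right-continuous and its square-integrable martingales are continuous.

A \emph{strategy} on $[0,T]$ is a process $\phi=\sum_{i=1}^k\phi_i1_{(\tau_{i-1},\tau_i]}$, where $0\le\tau_0\le\dots\le\tau_k\le T$ are stopping times and $\phi_i$ is an $\F_{\tau_{i-1}}$-measurable vector in $\mathbb R^n$. Asset $\nu$ is bought at $X^\nu+\eps$ and sold at $X^\nu-\eps$. The net gain after liquidation at time $t$ is
\[
G_t(\phi)=\int_0^t\phi_s\cdot dX_s-\eps\sum_{\nu=1}^n\TV(\phi^\nu1_{(0,t]}).
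\]
Here $\TV$ is the total variation over the whole real line, so opening and closing trades are charged. The process $G(\phi)$ is left-continuous. Summation by parts gives the usual comparison with a frictionless price inside the spread (cf.\ \cite{JK1995}):
\begin{equation}\label{shadow}
G_t(\phi)\le\int_0^t\phi_s\cdot dS_s\qquad\text{whenever }|S^\nu-X^\nu|\le\eps\text{ for all }\nu.
\end{equation}

The market of main interest is the following one.

\begin{assumption}\label{ass}
$X=B=(B^1,B^2)$ satisfies (I)--(II), and $\bar R:=\sup_j|R_j|<1$.
\end{assumption}

Such a process exists for every choice of the parameters, by Proposition 2 of \cite{HK2016}. Its increments have a spectral density, so they are mixing.

\begin{rmk}
The model in \cite{HK2017} also has stochastic volatilities and discrete observation times, and it describes log prices. We use unit volatilities, continuous observation and arithmetic prices. The law of $B$ is known to the trader and to the statistician.
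\end{rmk}

\section{Construction of the inefficiency measures}\label{sec:measures}

The \emph{profit rate} uses the criterion of \cite{LDPB2012}:
\[
V(\eps)=\limsup_{T\to\infty}\frac1T\sup\{E[G_T(\phi)]:|\phi^\nu|\le1\text{ for all }\nu\}.
\]
Under Assumption \ref{ass}, $V_\nu(\eps)$ denotes the profit rate when both assets are observed and only asset $\nu$ is traded. Clearly $V_1\vee V_2\le V\le V_1+V_2$. The \emph{growth rate} uses Kelly's criterion \cite{Kelly1956}:
\[
K(\eps)=\limsup_{T\to\infty}\frac1T\sup\{E[\log(1+G_T(\phi))]:1+G_t(\phi)>0\text{ for all }t\le T\}.
\]

The third measure is statistical. The hypothesis of efficiency says that some martingale price always lies between the bid and the ask. Formally, let $\mathcal H_{\eps,T}$ be the set of laws of continuous processes $(B_t)_{t\le T}$, Gaussian or not, that can be realized as adapted processes on a right-continuous filtered space carrying a local martingale $(S_t)_{0\le t\le T}$ with $|S^\nu-X^\nu|\le\eps$ on $[0,T]$ for all $\nu$. The path before time $0$ is not restricted. A test is a measurable $[0,1]$-valued function $\chi_T$ of $(B_t)_{t\le T}$, and its size is $\alpha(\chi_T)=\sup_{Q\in\mathcal H_{\eps,T}}E_Q[\chi_T]$. The \emph{evidence rate} is
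\[
I(\eps)=\sup\Big\{\limsup_{T\to\infty}\frac1T\log\frac1{\alpha(\chi_T)}:\ E[\chi_T]\to1\text{ as }T\to\infty\Big\},
\]
where the power $E[\chi_T]$ is computed in the Gaussian market.

We shall bound these rates in terms of linear forecasts. For one traded asset, set
\[
m(s,t)=E[X_t-X_s|\F_s]\quad(s\le t),\qquad d(u)=\|m(0,u)\|_2.
\]
Since $m(0,a+b)=m(0,a)+E[m(a,a+b)|\F_0]$, we have $|d(a+b)-d(a)|\le d(b)$ for all $a,b\ge0$. Hence $d(|t-s|)$ is a continuous pseudo-metric on $\mathbb R$. Let $\mathcal N(h,\eta)$ be the largest number of points of $[0,h]$ whose mutual distances in this pseudo-metric exceed $\eta$. Define
\[
\mathcal E(h)=\int_0^\infty\sqrt{\log\mathcal N(h,\eta)}\,d\eta,\qquad
\mathcal S(h)=\sup_{0<u\le h}d(u)\sqrt{\log(eh/u)},\qquad
\Gamma(h)=\mathcal E(h)+\mathcal S(h).
\]
One may read $\Gamma(h)$ as the gross gain per trade of someone who trades on average once per period $h$. The term $\mathcal E$ comes from choosing the entry time within each period. The term $\mathcal S$ comes from trading only on unusually large short-term forecasts, which may occur in clusters.

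\section{Main results}\label{sec:main}

The first result says that the three rates are governed by the horizon at which $\Gamma$ reaches the spread.

\begin{theorem}\label{thm:general}
There is a universal constant $C\ge1$ such that the following holds for every Gaussian market with $n=1$ and all $\eps,h>0$. Set
\[
\kappa(\eps,h)=\frac1h\cdot\frac{\eps^2}{\eps^2+E[X_h^2]}.
\]
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $\Gamma(h)\ge C\eps$, then $V(\eps)\ge\eps/(Ch)$ and $K(\eps)\ge\kappa(\eps,h)/C$. If in addition the increments of $B$ are mixing, then $I(\eps)\ge\kappa(\eps,h)/C$.
\item If $\Gamma(h)\le\eps/C$, then $V(\eps)\le C\eps/h$ and $K(\eps)\vee I(\eps)\le C\kappa(\eps,h)$.
\end{enumerate}
\end{theorem}

We now turn to the lead-lag model. Let $\psi^{LP}(s)=(\sin2\pi s-\sin\pi s)/(\pi s)$ be the Littlewood-Paley wavelet, and set
\begin{gather*}
\omega_j(h)=(2^jh^2)\wedge2^{-j},\qquad
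q_j(\rho)=R_j^2-2\rho R_j\psi^{LP}(2^j\theta_j)+\rho^2,\\
\Delta(h)^2=\min_{\rho\in\mathbb R}\sum_{j\in\mathbb Z}\omega_j(h)q_j(\rho),\qquad
\Phi(h)=\int_0^\infty\Delta(he^{-x^2})\,dx.
\end{gather*}
The number $q_j(\rho)$ is the average of $|f-\rho|^2$ over $\Lambda_j$. Thus $\Delta(h)$ is a weighted distance from $f$ to the constants. A constant $f$ gives a bivariate Brownian motion, for which the three rates vanish.

The function $\Delta$ is non-decreasing, $\Delta(h)/h$ is non-increasing, and $\Delta(h)/\sqrt h$ is bounded by a universal constant. If $f$ is not a.e.\ constant, then $\Delta>0$, and $\Phi$ is an increasing bijection of $(0,\infty)$. In that case we define the non-increasing function
\[
v(\eps)=\eps/\Phi^{-1}(\eps).
\]

\begin{theorem}\label{thm:explicit}
Suppose that Assumption \ref{ass} holds and that $f$ is not a.e.\ constant. There is a constant $C\ge1$ depending only on $\bar R$ such that, for all $\eps>0$,
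\[
C^{-1}v(C\eps)\le V(\eps)\le Cv(\eps/C)
\]
and
\[
C^{-1}v(C\eps)^2\le K(\eps)\wedge I(\eps)\le K(\eps)\vee I(\eps)\le Cv(\eps/C)^2.
\]
\end{theorem}

The bounds are uniform in the parameters. They therefore also cover the triangular arrays of \cite{HK2017}, in which the finest scale varies, provided that $\bar R$ stays away from one.

The last theorem concerns lags that are long compared with their scale, for example lags tending to a positive limit.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{ass} holds, that $R_j\neq0$ for all large $j$, and that $|R_{j+1}/R_j|\to1$ and $2^j\theta_j\to+\infty$ as $j\to\infty$. For small $\eps$, let $j(\eps)$ be the largest $j$ with $2^{-j}R_j^2\ge\eps^2$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item As $\eps\to0$,
\[
V(\eps)\sim V_2(\eps)\sim\frac{R_{j(\eps)}^2}{2\eps},\qquad V_1(\eps)=o(V_2(\eps)).
\]
\item If also $R_j\to0$ as $j\to\infty$, then, as $\eps\to0$,
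\[
K(\eps)\sim I(\eps)\sim\frac{\pi^2R_{j(\eps)}^4}{48\eps^2}\sim\frac{\pi^2}{12}V(\eps)^2.
\]
\end{enumerate}
\end{theorem}

\begin{rmk}
Our tests reject efficiency when the wealth of a trading strategy is large. This is a known principle; see \cite{TTK2011} for stock prices and \cite{LRR2025} for the general link between optimal growth and relative entropy. The constants in Theorem \ref{thm:exact} come from the taut string of Brownian motion, whose energy was studied by Lifshits and Setterqvist \cite{LS2015} and evaluated by Lifshits and Podchishchailov \cite{LP2024}.
\end{rmk}

\section{Examples}\label{sec:examples}

We first record three consequences of Theorem \ref{thm:explicit}. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

\begin{corollary}\label{coro}
Suppose that Assumption \ref{ass} holds and that $f$ is not a.e.\ constant.
\begin{enumerate}[label={\normalfont(\alph*)}]
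\item If $R_j\ne0$ for exactly one $j$, set $x=2^{j/2}\eps/|R_j|$. With $C$ depending only on $\bar R$,
\[
C^{-1}e^{-Cx^2}\le\frac{V(\eps)}{2^{j/2}|R_j|}\le Ce^{-x^2/C}.
\]
\item If $|R_j|\asymp2^{-\alpha j}$ as $j\to\infty$ for some $\alpha>0$, then, whatever the lags, $K(\eps)\asymp I(\eps)\asymp V(\eps)^2$ as $\eps\to0$, and
\[
V(\eps)\asymp
\begin{cases}
\eps^{-(1-2\alpha)/(1+2\alpha)}&\text{if }\alpha<1/2,\\
\sqrt{\log(1/\eps)}&\text{if }\alpha=1/2,\\
1&\text{if }\alpha>1/2.
\end{cases}
\]
\item Each of $V$, $K$ and $I$ stays bounded as $\eps\to0$ if and only if $f-\rho\in L^2(\mathbb R)$ for some $\rho\in\mathbb R$.
\end{enumerate}
\end{corollary}

By (a), a relationship confined to the scale $2^{-j}$ rapidly loses its value once the spread exceeds $|R_j|2^{-j/2}$. The condition in (b) is a power-law form of the Epps effect \cite{Epps1979}, the decay of correlation at fine scales. When $\alpha\le1/2$, this effect alone makes the rates unbounded, even with all lags equal to zero.

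In Theorem \ref{thm:exact} almost all the profit comes from trading the lagger. This can fail when the lags are comparable with their scales.

\begin{proposition}\label{prop:scale}
Suppose that Assumption \ref{ass} holds and that $R_j=R$ and $\theta_j=2^{-j}\theta$ for all large $j$, where $R\neq0$ and $\theta\neq0$. Then $V_1(\eps)\asymp V_2(\eps)\asymp1/\eps$ as $\eps\to0$.
\end{proposition}

This case is suggested by the NASDAQ and BATS data in \cite{HK2017}. At four consecutive dyadic scales, the negative lag estimates reported there have medians $-0.3$, $-0.6$, $-1.3$ and $-3.0$ milliseconds, so they roughly double with the scale. Four scales do not establish a scaling law. The proposition does show that lags of a common sign need not identify the asset that can be traded profitably.

\section{Conclusion}\label{sec:conclusion}

For the Gaussian multi-scale lead-lag model with correlations bounded away from $\pm1$, we have expressed the attainable profit through the scale-by-scale parameters, up to constants in the rate and in the spread. In the same sense, wealth grows and evidence against efficiency accumulates at the square of the profit rate. Under the conditions of Theorem \ref{thm:exact}(b), this relation is asymptotically exact with the constant $\pi^2/12$. We have not treated stochastic volatility, discrete observation or the cost of estimating the parameters.

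\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

In this subsection $\lesssim$ and $\asymp$ involve only universal constants. Let $Y$ be a continuous centered Gaussian process on a compact set, and put $Y^*=\sup_t|Y_t|$ and $s=\sup_t\|Y_t\|_2$. Gaussian concentration \cite[Theorem 5.8]{BLM2013} gives
\begin{equation}\label{borell}
P(Y^*>E[Y^*]+x)\le e^{-x^2/(2s^2)},\qquad\Var[Y^*]\le s^2\le\tfrac\pi2E[Y^*]^2.
\end{equation}
Together with the Paley-Zygmund inequality, this yields
\begin{equation}\label{pz}
\|Y^*\|_2\le2E[Y^*],\qquad P(Y^*\ge E[Y^*]/2)\ge1/11.
\end{equation}
For one traded asset we set
\[
M(h)=E\Big[\sup_{0\le t\le h}|m(t,h)|\Big],\qquad d^*(h)=\max_{u\le h}d(u).
\]
By \eqref{borell}, $d^*(h)\lesssim M(h)$. The first lemma adapts the classical arguments of Dudley \cite{Dudley1967} and Fernique \cite{Fernique1975} to the pseudo-metric $d$.

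\begin{lemma}\label{lem:chaining}
$M(h)\asymp\mathcal E(h)$.
\end{lemma}

\begin{proof}
We may assume $D:=d^*(h)>0$. Take a finite set $\mathbb T\subset[0,h]$ containing $h$, and put $z=\frac12E[\max_{t\in\mathbb T}|m(t,h)|]$. Let $\tau$ be the first $t\in\mathbb T$ with $m(t,h)\ge z$, or $h$ if there is none. By symmetry and \eqref{pz},
\[
E[X_h-X_\tau]=E[m(\tau,h)]\ge z/22.
\]
For each $i\ge1$, partition $\mathbb T$ into at most $\mathcal N(h,2^{-i}D)$ cells of diameter at most $2^{1-i}D$. Let $\mathcal P_k$ be the common refinement of the first $k$ partitions, with $\mathcal P_0=\{\mathbb T\}$. Let $\pi_k(t)$ be the \emph{last} point of the cell of $\mathcal P_k$ containing $t$. Since $\pi_k(t)\ge t$, the time $\tau_k=\pi_k(\tau)$ is a stopping time. Moreover, $\tau_0=h$ and $\tau_{k-1}=\pi_{k-1}(\tau_k)$. Hence
\[
E[X_{\tau_{k-1}}-X_{\tau_k}]
\le E\Big[\max_{t\in\pi_k(\mathbb T)}m(t,\pi_{k-1}(t))\Big]
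\le2^{2-k}D\sqrt{2\log\#\mathcal P_k}.
\]
For large $k$ all cells have diameter zero, so $E[X_{\tau_k}-X_\tau]=0$. Summing over $k$, we obtain
\[
z\lesssim\sum_{k\ge1}2^{-k}D\sum_{i\le k}\sqrt{\log\mathcal N(h,2^{-i}D)}\lesssim\mathcal E(h).
\]
As $\mathbb T$ is arbitrary, $M(h)\lesssim\mathcal E(h)$.

For the converse, note that $E[m(s,h)-m(t,h)|\F_s]=m(s,t)$ for $s\le t\le h$. So the $L^2$ metric of the process $m(\cdot,h)$ dominates $d$. Put $O_\eta=\{u\in[-h,h]:d(|u|)\le\eta\}$. Talagrand's majorizing measure theorem \cite{Talagrand1987} provides a probability measure $\mathfrak m$ on $[0,h]$ with
\begin{equation}\label{mm}
\int_0^\infty\sqrt{\log\frac1{\mathfrak m(t+O_\eta)}}\,d\eta\lesssim M(h)\qquad\text{for all }t\in[0,h].
\end{equation}
Indeed, it gives this bound with the $L^2$ ball of radius $\eta$ about $t$ in place of the larger set $t+O_\eta$.

Translates of $O_\eta$ by points of $[0,h]$ at mutual distances above $2\eta$ are disjoint subsets of $[-h,2h]$. Hence $O_\eta$ has length at most $3h/\mathcal N(h,2\eta)$. By Fubini's theorem and Markov's inequality, $\mathfrak m(t+O_\eta)\le6/\mathcal N(h,2\eta)$ on a set of $t\in[0,h]$ of length at least $h/2$. Averaging \eqref{mm} over $t$ therefore bounds the part of $\mathcal E(h)$ where $\mathcal N\ge36$ by a multiple of $M(h)$. The remaining part is at most $D\sqrt{\log36}\lesssim M(h)$.
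\end{proof}

The next lemma converts a strategy on one period into lower bounds for the three rates.

\begin{lemma}\label{lem:compound}
Let $\phi$ be a bounded strategy on $[0,u]$ that trades only on a finite deterministic grid. Set $g=G_u(\phi)$ and $g^*=\sup_{t\le u}|G_t(\phi)|$. Then
\[
K(\eps)\ge u^{-1}E\big[g-\tfrac12g^2-10(1\wedge g^*)^3\big].
\]
The same bound holds for $I(\eps)$ if the increments of $B$ are mixing. If $|\phi^\nu|\le1$ for all $\nu$, then $V(\eps)\ge E[g]/u$.
\end{lemma}

\begin{proof}
The bound on $V$ follows by repeating the time-shifted strategy on consecutive periods.

Let $\tau=u\wedge\inf\{t:G_t(\phi)<-1/2\}$ and $\tilde g=G_\tau(\phi)$. By left-continuity, $\tilde g\ge-1/2$. We have
\[
\log(1+\tilde g)\ge g-\tfrac12g^2-10(1\wedge g^*)^3.
\]
If $g^*<1/2$, this is Taylor's formula, because $\tilde g=g$. Otherwise the right side is at most $-3/4<-\log2$.

On each period $(iu,(i+1)u]\subset[0,T]$, use the shifted strategy, stopped as above and multiplied by $\Pi_i=\prod_{l<i}(1+\tilde g_l)$. Here $(\tilde g_l)$ is the stationary sequence of shifts of $\tilde g$. The combined strategy $\phi'$ satisfies $1+G_t(\phi')>0$ for all $t$ and $1+G_T(\phi')\ge\Pi_{\lfloor T/u\rfloor}$. This proves the bound on $K$.

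Write the finitely many positions of $\phi$ as bounded Borel functions of the past path. Then $\phi'$ is defined, and has the two properties just stated, on every continuous path. Under $Q\in\mathcal H_{\eps,T}$, inequality \eqref{shadow} shows that $1+\int\phi'\cdot dS$ is a positive local martingale whose terminal value dominates $\Pi_{\lfloor T/u\rfloor}$. So the test that rejects when $\Pi_{\lfloor T/u\rfloor}\ge e^{aT}$ has size at most $e^{-aT}$. By the ergodic theorem, its power tends to one whenever $a<u^{-1}E[\log(1+\tilde g)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
Suppose that a strategy as in Lemma \ref{lem:compound} has $|\phi|\le1$, $E[g]\ge\gamma>0$ and $E[g^{*2}]\le\beta$. Applying the lemma to $\phi$ and to $\gamma\phi/(22\beta)$, we obtain
\begin{equation}\label{gb}
V(\eps)\ge\frac\gamma u,\qquad K(\eps)\ge\frac{\gamma^2}{44u\beta}.
\end{equation}
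Under mixing, $I(\eps)$ obeys the same bound as $K(\eps)$. Also, $X_t=E[X_h|\F_t]-m(t,h)$, so Doob's inequality and \eqref{pz} give
\begin{equation}\label{supX}
E\Big[\sup_{0\le t\le h}X_t^2\Big]\lesssim E[X_h^2]+M(h)^2.
\end{equation}
By Lemma \ref{lem:chaining}, one of the following cases occurs if $C$ is large enough.

\emph{Case 1: $M(h)\ge16\eps$.} Choose a finite grid $\mathbb T\subset[0,h]$ with $z:=\frac12E[\max_{\mathbb T}|m(t,h)|]\ge M(h)/4$. At the first grid point where $|m(t,h)|\ge z$, take the position $\sgn m(t,h)$ and hold it until $h$. By \eqref{pz}, $E[g]\ge(z-2\eps)/11\ge z/22$. By \eqref{supX}, $E[g^{*2}]\lesssim E[X_h^2]+z^2$. Since $z\ge4\eps$, the claim follows from \eqref{gb} with $u=h$.

\emph{Case 2: $M(h)<16\eps$ and $\mathcal S(h)>4\eps$.} Choose $u\le h$ such that $x:=4\eps/d(u)\le\sqrt{\log(eh/u)}$. Replacing $u$ by a maximizer of $d$ on $[0,u]$, we may assume $d(u)=d^*(u)$. Let $\xi=m(0,u)/d(u)$, and hold $\sgn(\xi)1_{\{|\xi|\ge x\}}$ on $(0,u]$. The probability of trading is
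\[
p_0=P(|\xi|\ge x)\gtrsim e^{-x^2}\gtrsim u/h,
\]
and $E[g]\ge2\eps p_0$.

For $0\le t\le u$ write $X_t=E[X_t\xi]\xi+X'_t$, where $X'$ is independent of $\xi$. As $\xi$ is $\F_0$-measurable, $|E[X_t\xi]|\le d(u)$. Jensen's inequality gives $E[\sup_{t\le u}X_t'^2]\le E[\sup_{t\le u}X_t^2]$. The bound on Mills' ratio gives $E[\xi^2\mid|\xi|\ge x]\le x^2+2$, and $d(u)^2(x^2+2)\lesssim\eps^2$. Using \eqref{supX}, we conclude that $E[g^{*2}]\lesssim p_0(\eps^2+E[X_h^2])$. Now apply \eqref{gb}.
\end{proof}

For the upper bounds we construct a semimartingale with small drift inside the spread. The first step averages the forecasts, a device familiar from martingale approximation \cite{Kurtz1975,MW2000}. We write ${}^oA$ for the optional projection of $A$. Recall that ${}^o(\int_0^\cdot a_sds)-\int_0^\cdot{}^oa_s\,ds$ is a martingale for every integrable process $a$.

\begin{lemma}\label{lem:shadow}
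Let $n=1$ and $b,\delta>0$. There is a universal constant $C_0$ such that, if $C_0\Gamma(2b)\le\delta$, there is a process
\[
S_t=L_t+N_t+\int_0^t\mu_sds\qquad\text{with}\qquad|S-X|\le\delta
\]
and the following properties. The process $\mu$ is optional, and $L$ and $N$ are square-integrable martingales starting from zero. The martingale $L$ lies in the Gaussian space of $B$, the time shift by $s$ maps $L_t$ to $L_{s+t}-L_s$, and $\|X_u-L_u\|_2\lesssim\delta$ for $u\le2b$. For every integer $i\ge0$,
\begin{equation}\label{block}
\Big\|\sup_{ib<t<(i+1)b}|\mu_t|\Big\|_2\lesssim\frac\delta b,\qquad
\big\|\langle N\rangle_{(i+1)b}-\langle N\rangle_{ib}\big\|_2\lesssim\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
For $0<a\le b$, let $Y^a$ be the optional projection of $a^{-1}\int_t^{t+a}(X_s-X_t)ds$, and let $\mu^a$ be that of $a^{-1}(X_{t+a}-X_t)$. Then
\[
X_t+Y^a_t=Y^a_0+L^a_t+\int_0^t\mu^a_sds
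\]
for a martingale $L^a$. In particular, $Y^a$ is continuous. The processes $Y^a$ and $\mu^a$ are Gaussian and stationary under the shifts of $B$. Their $L^2$ norms are at most $d^*(a)$ and $d^*(a)/a$, respectively. Hence
\begin{equation}\label{XL}
\|X_u-L^a_u\|_2\le(2+u/a)d^*(a).
\end{equation}
The martingale $L^a-L^{a/2}$ has stationary increments, so its variance is linear in time. Using \eqref{XL} at time $a$, we get $\|L^a_u-L^{a/2}_u\|_2\le7d^*(a)\sqrt{u/a}$.

Set $Y=Y^b$, $L=L^b$ and $b_k=2^{-k}b$. By definition, $d^*(b_i)\lesssim\mathcal S(2b)/\sqrt{i+1}$. Thus, for $u\le b_k$,
\begin{equation}\label{modulus}
\|Y_u-Y_0\|_2\le3d^*(b_k)+7\sum_{i=0}^{k-1}2^{(i-k)/2}d^*(b_i)+2^{-k}d^*(b)\lesssim\frac{\mathcal S(2b)}{\sqrt{k+1}}.
\end{equation}
Next let $m^*=\sup_{0\le t\le2b}|m(t,2b)|$. For $t,u\in[0,b]$,
\[
m(t,t+u)=E[m(t,2b)-m(t+u,2b)|\F_t].
\]
Hence $|Y_t|$ and $b|\mu^b_t|$ are at most $2E[m^*|\F_t]$. Doob's inequality, \eqref{pz} and Lemma \ref{lem:chaining} yield
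\begin{equation}\label{supY}
\Big\|\sup_{0\le t\le b}|Y_t|\Big\|_2+b\Big\|\sup_{0\le t\le b}|\mu^b_t|\Big\|_2\lesssim\mathcal E(2b).
\end{equation}

Fix a block $[ib,(i+1)b]$. Call a dyadic subinterval \emph{bad} if, somewhere in it, $Y$ differs by more than $\delta/2$ from its value at the left endpoint. If $C_0$ is large, \eqref{borell}, \eqref{modulus} and \eqref{supY} show that a subinterval of length $b_k$ is bad with probability at most $2^{-10(k+1)}$. Let $k^*$ be the least $k$ for which none of these $2^k$ subintervals is bad. Then $P(k^*>k)\le2^{-9k-10}$, so $E[2^{4k^*}]\le2$. On the block, let $A$ be the linear interpolation of $Y$ with mesh $b_{k^*}$. Doing this on every block, we obtain a continuous process that agrees with $Y$ at the block ends and satisfies
\[
|A-Y|\le\delta,\qquad|\dot A|\le2^{k^*}\delta/b.
\]

The process $A$ is not adapted, so we project it. We have $|{}^oA-Y|\le\delta$ and ${}^oA_t=Y_0-N_t+\int_0^t{}^o\dot A_sds$ for a martingale $N$. Set
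\[
S=X+Y-{}^oA,\qquad\mu=\mu^b-{}^o\dot A.
\]
Then $S$ has the required form and $|S-X|\le\delta$. The first bound in \eqref{block} follows from \eqref{supY} and Doob's inequality. Since ${}^oA=A$ at the block ends, the increment of $N$ over a block is the integral of ${}^o\dot A-\dot A$ over that block. Its $L^4$ norm is $\lesssim\delta$. The Doob and Burkholder-Davis-Gundy inequalities give the second bound.
\end{proof}

A small drift is enough to bound $V$. It does not by itself bound $K$ or $I$, because $N$ may cancel the volatility of $L$. We restore the volatility by adding a bounded noise that moves only when this happens.

\begin{lemma}\label{lem:deflator}
Let $0<\delta<\eps$. Let $S=L+N+\int_0^\cdot\mu_tdt$ be an $\mathbb R^n$-valued process with $|S^\nu-X^\nu|\le\eps-\delta$ for all $\nu$. Here $\mu$ is optional, $N$ is a square-integrable martingale, and $L$ is an $(\F_t)$-Brownian motion whose covariance matrix has smallest eigenvalue $\sigma^2\ge0$. Then
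\begin{gather}
V(\eps)\le\limsup_{T\to\infty}\frac1TE\int_0^T\sum_\nu|\mu^\nu_t|dt,\label{ub0}\\
K(\eps)\vee I(\eps)\le\limsup_{T\to\infty}\frac1TE\int_0^T\frac{21|\mu_t|}\delta dt.\label{ub1}
\end{gather}
If $\sigma>0$, then for every $\eta\in(0,1)$,
\begin{equation}\label{ub2}
K(\eps)\vee I(\eps)\le\limsup_{T\to\infty}\frac1TE\left[\int_0^T\frac{|\mu_t|^2}{2(1-\eta)^2\sigma^2}dt+\int_0^T\frac{21|\mu_t|}{\delta\eta^2\sigma^2}\,d\tr\langle N\rangle_t\right].
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{ub0} follows from \eqref{shadow}. For the other two we may assume that the right side is finite.

By Lemma \ref{lem:filtration}, all brackets have densities. Let $c_t$ be the density of $\langle L+N\rangle$. To prove \eqref{ub1}, set $\mathcal A=\emptyset$. To prove \eqref{ub2}, set $\mathcal A=\{d\tr\langle N\rangle_t/dt\le\eta^2\sigma^2\}$. By the Kunita-Watanabe inequality, the eigenvalues of $c_t$ on $\mathcal A$ are at least $(1-\eta)^2\sigma^2$.

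On an extension of the probability space, take $n$ independent stationary solutions of
\[
d\xi^\nu_t=-\pi\tan(\pi\xi^\nu_t)dt+d\beta^\nu_t,
\]
driven by Brownian motions $\beta^\nu$ and independent of $B$. Each $\xi^\nu$ is Brownian motion conditioned to stay in $(-\frac12,\frac12)$, with stationary density $2\cos^2(\pi x)$. The drift vector $a(\xi_t)$ therefore satisfies $E[|a(\xi_t)|^2]=n\pi^2$. Define
\[
\Theta_t=\delta^{-1}\int_0^t|\mu_s|1_{\mathcal A^c}ds,\qquad S'_t=S_t+\delta\xi_{\Theta_t}.
\]
Then $|S'^\nu-X^\nu|\le\eps$.

Enlarge $\F_t$ by $(\xi_{\Theta_s})_{s\le t}$ and take the usual augmentation. The conditional law of this path given $B$ depends only on $\F_t$, so $(\F_t)$-martingales remain martingales. Conditionally on $B$, the process $\beta_\Theta$ is a martingale with bracket $\Theta\,\mathrm{Id}$. It is therefore a martingale in the enlarged filtration, orthogonal to $L+N$. Thus $S'$ has martingale part $M'=L+N+\delta\beta_\Theta$, and its diffusion matrix and drift are
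\[
c'=c+\delta|\mu|1_{\mathcal A^c}\mathrm{Id},\qquad\mu'=\mu+|\mu|1_{\mathcal A^c}a(\xi_\Theta).
\]
Set $\zeta=(c')^{-1}\mu'$ where $\mu\neq0$ and $\zeta=0$ elsewhere, so that $c'\zeta=\mu'$. Let $Z$ be the stochastic exponential of $-\int\zeta\cdot dM'$. Conditioning on $B$ and using $1+n\pi^2\le21$, we obtain
\[
H_T:=E[-\log Z_T]=\frac12E\int_0^T\zeta_t\cdot\mu'_t\,dt
\le E\int_0^T\left(\frac{|\mu_t|^21_{\mathcal A}}{2(1-\eta)^2\sigma^2}+\frac{21|\mu_t|1_{\mathcal A^c}}{\delta}\right)dt,
\]
where the first term is absent if $\mathcal A=\emptyset$. For the second choice of $\mathcal A$ we have $1_{\mathcal A^c}dt\le(\eta\sigma)^{-2}d\tr\langle N\rangle_t$. So it remains to show that $K(\eps)\vee I(\eps)\le\limsup_TH_T/T$.

If $1+G(\phi)>0$, then $Z(1+\int\phi\cdot dS')$ is a positive local martingale by \eqref{shadow}. Hence $E[Z_T(1+G_T(\phi))]\le1$, and Jensen's inequality gives $E[\log(1+G_T(\phi))]\le H_T$.

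Finally, let $\chi$ be a test with power $p_T>0$. Put $\tau_k=\inf\{t:\int_0^t\zeta_s\cdot\mu'_sds\ge k\}$. Under the probability measure $Z_{\tau_k\wedge T}\cdot P$, the process $S'$ stopped at $\tau_k$ is a local martingale. So under this measure, the law of $B$ stopped at $\tau_k$ belongs to $\mathcal H_{\eps,T}$. It follows that $\alpha(\chi)\ge E[Z_T\chi1_{\{\tau_k\ge T\}}]$, and letting $k\to\infty$ gives $\alpha(\chi)\ge E[Z_T\chi]$. Since $E[(\log Z_T)_+]\le1$, Jensen's inequality under $p_T^{-1}\chi\cdot P$ yields
\[
\log\alpha(\chi)\ge\log p_T-(H_T+1)/p_T.
\]
As $p_T\to1$ in the definition of $I$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Apply Lemmas \ref{lem:shadow} and \ref{lem:deflator} with $b=h/2$, $\delta=\eps/2$ and $\eta=1/2$. From \eqref{block} and \eqref{ub0} we get $V(\eps)\lesssim\eps/h$. By \eqref{block} and the Schwarz inequality, the expectation of $\int|\mu|d\langle N\rangle$ over a block is $\lesssim\eps^3/h$. So \eqref{ub1} and \eqref{ub2} give
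\begin{equation}\label{KI}
K(\eps)\vee I(\eps)\lesssim\frac1h\left(1\wedge\frac{\eps^2}{\sigma^2h}\right)\lesssim\frac1h\cdot\frac{\eps^2}{\eps^2+\sigma^2h}.
\end{equation}
Since $\|X_h-L_h\|_2\lesssim\eps$, we have $E[X_h^2]\lesssim\eps^2+\sigma^2h$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

From now on, implicit constants may depend on $\bar R$. Write $\widehat g(\lambda)=\int g(t)e^{-\sqrt{-1}\lambda t}dt$, $1_h=1_{[0,h]}$ and $B^\nu(g)=\int g\,dB^\nu$. Let $\mathcal T$ be the operator on $L^2(\mathbb R)$ with Fourier multiplier $f$. Property (II) says that $E[B^1(g_1)B^2(g_2)]=\langle\mathcal Tg_1,g_2\rangle$. In particular,
\begin{equation}\label{coercive}
\Var[B^1(g_1)+B^2(g_2)]\ge(1-\bar R)(\|g_1\|^2+\|g_2\|^2).
\end{equation}
A subscript $\nu$ on $m,d,\mathcal N,\mathcal E,\mathcal S$ or $\Gamma$ refers to the price $B^\nu$ in the filtration of $B$.

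\begin{lemma}\label{lem:forecast}
For all $h>0$,
\begin{equation}\label{hankel}
d_1(h)\asymp\|\mathcal T1_h\|_{L^2(-\infty,0)},\qquad d_2(h)\asymp\|\mathcal T1_h\|_{L^2(h,\infty)},
\end{equation}
and $d_1(h)+d_2(h)\asymp\Delta(h)$.
\end{lemma}

\begin{proof}
The number $d_\nu(h)$ is the supremum of the covariance of $B^\nu_h$ with $B^1(g_1)+B^2(g_2)$, over all such variables of variance at most one with $g_1,g_2$ supported in $(-\infty,0]$. This covariance is $\langle\mathcal T1_h,g_2\rangle$ for $\nu=1$ and $\langle g_1,\mathcal T^*1_h\rangle$ for $\nu=2$. Since $(\mathcal T^*1_h)(t)=(\mathcal T1_h)(h-t)$, \eqref{hankel} follows from \eqref{coercive}.

Next we show that, for every $\rho\in\mathbb R$,
\begin{equation}\label{bands}
\|(\mathcal T-\rho)1_h\|^2=\frac1{2\pi}\int|f(\lambda)-\rho|^2\frac{4\sin^2(\lambda h/2)}{\lambda^2}d\lambda\asymp\sum_j\omega_j(h)q_j(\rho).
\end{equation}
The upper bound is immediate. For the lower bound, note that for $a>0$ and $\eta\in(0,1)$ the sets
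\[
\{x\in[1,2]:|\sin ax|\le\eta(1\wedge a)\},\qquad\{x\in[1,2]:|\cos ax|\le\eta\}
\]
have length at most a universal multiple of $\eta$. On $\Lambda_j$, the function $|f-\rho|^2$ equals $(|R_j|-|\rho|)^2$ plus $4|R_j\rho|$ times either $\sin^2(\theta_j\lambda/2)$ or $\cos^2(\theta_j\lambda/2)$. Therefore, on at least half of $\Lambda_j$, we have both $|f-\rho|^2\gtrsim q_j(\rho)$ and $\sin^2(\lambda h/2)\gtrsim1\wedge4^jh^2$. This proves \eqref{bands}.

Let $g_{\rm out}$ be the restriction of $\mathcal T1_h$ to the complement of $[0,h]$. By \eqref{hankel}, $d_1(h)+d_2(h)\asymp\|g_{\rm out}\|$. By \eqref{bands}, $\|g_{\rm out}\|\lesssim\Delta(h)$. For the converse, let $\rho$ be the average of $\mathcal T1_h$ over $[0,h]$ and write
\[
F:=(\mathcal T-\rho)1_h=g_{\rm in}+g_{\rm out}.
\]
Then $g_{\rm in}$ is supported in $[0,h]$ and has integral zero. By \eqref{bands}, it suffices to prove $\|g_{\rm in}\|\lesssim\|g_{\rm out}\|$.

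We compare the Fourier transforms near the zeros of $\widehat{1_h}$. For $\eta\le1/2$, let $U$ be the set of $\lambda$ with $|\lambda h-2\pi k|\le\eta$ for some integer $k\ne0$. Parseval's identity on $[0,h]$ gives $\sum_k|\widehat{g_{\rm in}}(2\pi k/h+s)|^2=h\|g_{\rm in}\|^2$ for every $s$. For $|s|\le\eta/h$, the term $k=0$ is at most $\eta^2h\|g_{\rm in}\|^2$, because $g_{\rm in}$ has integral zero. Integrating over these $s$, we obtain
\[
\int_U|\widehat{g_{\rm in}}|^2\ge\eta\|g_{\rm in}\|^2.
\]
On $U$ we have $|\widehat{1_h}(\lambda)|^2\le\eta^2(h^2\wedge\lambda^{-2})$. So \eqref{bands} gives $\int_U|\widehat F|^2\le C\eta^2\|F\|^2$ with a universal $C$. Consequently,
\[
\eta\|g_{\rm in}\|^2\le2C\eta^2(\|g_{\rm in}\|^2+\|g_{\rm out}\|^2)+4\pi\|g_{\rm out}\|^2.
\]
A small universal choice of $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We first show that
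\begin{equation}\label{GammaPhi}
\Gamma_1(h)+\Gamma_2(h)\asymp\Phi(h).
\end{equation}
Let $\bar{\mathcal N}$ and $\bar{\mathcal E}$ be the packing number and the entropy integral of the pseudo-metric $d_1+d_2$. We have $\mathcal N_\nu\le\bar{\mathcal N}$ and $\bar{\mathcal N}(h,4\eta)\le\mathcal N_1(h,\eta)\mathcal N_2(h,\eta)$. Hence
\[
\mathcal E_1(h)+\mathcal E_2(h)\asymp\bar{\mathcal E}(h)=\int_0^\infty\mathrm{Leb}\{\eta>0:\bar{\mathcal N}(h,\eta)>e^{x^2}\}\,dx.
\]
The grid of mesh $he^{-x^2}$ has more than $e^{x^2}$ points in $[0,h]$. Conversely, any subset of $[0,h]$ with more than $e^{x^2}$ points contains two that are within $2he^{-x^2}$ of each other. By Lemma \ref{lem:forecast} and the monotonicity properties of $\Delta$, the integrand is therefore $\asymp\Delta(he^{-x^2})$. Thus $\bar{\mathcal E}\asymp\Phi$. Moreover, $\Delta(he^{-x^2})\ge\Delta(u)/e$ whenever $x^2\le\log(eh/u)$, so $\mathcal S_\nu\lesssim\Phi$. This proves \eqref{GammaPhi}.

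For the lower bounds take $h=\Phi^{-1}(C\eps)$ with $C$ large. By \eqref{GammaPhi}, Theorem \ref{thm:general}(a) applies to one of the two assets. Since $\eps\le\Phi(h)\lesssim\sqrt h$, it gives $V(\eps)\gtrsim\eps/h$ and $K(\eps)\wedge I(\eps)\gtrsim\eps^2/h^2$. Here we use that a second traded asset enlarges the set of strategies and shrinks the null hypothesis.

For the upper bounds take $h=\Phi^{-1}(\eps/C)$ with $C$ large, and apply Lemma \ref{lem:shadow} to each asset. The pair $(L^1,L^2)$ is a Gaussian martingale with stationary increments. So Lemma \ref{lem:deflator} yields $V(\eps)\lesssim\eps/h$ and \eqref{KI} as before, where $\sigma^2$ is now the smallest eigenvalue of its covariance matrix. For a corresponding unit eigenvector $y$, \eqref{coercive} gives
\[
(1-\bar R)h\le\Var[y\cdot B_h]\lesssim\sigma^2h+\eps^2.
\]
Hence $K(\eps)\vee I(\eps)\lesssim\eps^2/h^2$. As $v$ is non-increasing, all the constants can be replaced by a single larger one.
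\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

Write $R=|R_{j(\eps)}|$ and $h=\eps^2/R^2$. As $\eps\to0$, we have $j(\eps)\to\infty$ and $h\asymp2^{-j(\eps)}$. The ratio condition gives
\begin{equation}\label{potter}
|R_{j(\eps)+k}|/R\to1\ \text{ for each }k,\qquad|R_{j(\eps)+k}|/R\le C2^{|k|/4}\ \text{ for all }k\in\mathbb Z,
\end{equation}
with $C$ independent of small $\eps$. Hence, for every fixed $J$, \eqref{hankel} and \eqref{bands} imply
\begin{equation}\label{holder}
d_\nu(th)\lesssim\|\mathcal T1_{th}\|\le C_J\eps t^{1/4},\qquad0\le t\le2J.
\end{equation}

Let $\mathcal U$ be the unitary operator whose multiplier on $\Lambda_j$ is $\sgn(R_j)e^{-\sqrt{-1}\theta_j\lambda}$, where $\sgn0=1$. Then $W_t=B^1(\mathcal U^*1_t)$ is a standard Brownian motion, and its increments are jointly stationary with those of $B$. The next lemma says that, at the scale $h$, the forecast of $B^2$ is $RW$ and is known far in advance.

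\begin{lemma}\label{lem:local}
For fixed $t,a\ge0$, as $\eps\to0$,
\[
\big\|E[B^2_{th}|\F_{-ah}]-RW_{th}\big\|_2=o(\eps),\qquad d_1(th)=o(\eps).
\]
\end{lemma}

\begin{proof}
Let $u=th$, and let $g_1,g_2$ be supported in $(-\infty,0]$. The covariance of $B^2_u-RW_u$ with $B^1(g_1)+B^2(g_2)$ is
\[
\langle g_1,(\mathcal T^*-R\,\mathcal U^*)1_u\rangle-R\langle(\mathcal T\mathcal U^*-R)1_u,g_2\rangle.
\]
Both operators have multipliers of modulus $\big||f|-R\big|$. By \eqref{coercive}, \eqref{potter} and dominated convergence,
\[
\big\|E[B^2_u-RW_u|\F_0]\big\|_2^2\lesssim\sum_j\omega_j(u)(|R_j|-R)^2=o(\eps^2).
\]
The same bound then holds with $\F_{-ah}$ in place of $\F_0$. Furthermore,
\[
\|W_u-E[W_u|\F_{-ah}]\|_2\le\|\mathcal U^*1_u\|_{L^2(-ah,\infty)},\qquad
d_1(u)\lesssim\|\mathcal T^*1_u\|_{L^2(u,\infty)}.
\]
So it remains to show that $R\,\mathcal U^*1_u$ and $\mathcal T^*1_u$ have norm $o(\eps)$ in $L^2(-ah,\infty)$.

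Fix $k$. By \eqref{potter}, the bands with $|j-j(\eps)|>k$ together have squared norm at most $C_t2^{-k/2}\eps^2$. Each of the other bands contributes a function of $s$ equal to $O(R)$ times
\[
\int_0^u2^j\psi^{LP}(2^j(s+\theta_j-y))dy.
\]
For these $j$ we have $\theta_j/h\to\infty$. Since $|\psi^{LP}(x)|\le1/|x|$, the squared norm of such a contribution on $(-ah,\infty)$ is $O(R^2u^2/(\theta_j-ah-u))=o(\eps^2)$. Letting $k\to\infty$ completes the proof.
\end{proof}

We use the taut string $\ell$ and the functionals $e_{q,r}$ defined in the Appendix. Note that $\eps/h=R^2/\eps$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:exact}]
Fix integers $J,k\ge1$. For $w\in C[0,J]$ define
\begin{align*}
\Psi_{1,k}(w)&=\max_{|\varphi|\le1}\left\{\int\varphi\,dw-\TV(\varphi)\right\},\\
\Psi_{2,k}(w)&=\max_{|\varphi|\le k}\left\{\int\varphi\,dw-\TV(\varphi)-\frac12\int\varphi^2dt\right\}.
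\end{align*}
Here $\varphi$ ranges over left-continuous step functions that vanish outside $(0,J]$ and jump only at multiples of $2^{-k}$. Both functionals are non-negative, non-decreasing in $k$, and Lipschitz in the grid values of $w$.

Let $\ell$ be the taut string of $w$ with radius one. We use \eqref{dual} with $\varphi=(-1)\vee(a\dot\ell)\wedge1$, letting $a\to\infty$, and with $\varphi=\dot\ell$. Sampling these functions on the grid does not increase their variation, and the integrals converge as $k\to\infty$. We obtain
\begin{equation}\label{psi}
\sup_k\Psi_{1,k}(w)\ge e_{1,1}(w)-2,\qquad
\sup_k\Psi_{2,k}(w)\ge\tfrac12e_{2,1}(w)-2\|\dot\ell\|_\infty.
\end{equation}

Put $\hat w_t=m_2(0,th)/\eps$. By Lemma \ref{lem:local}, $\hat w_t-W_{th}/\sqrt h\to0$ in $L^2$. So $E[\Psi_{q,k}(\hat w)]\to E[\Psi_{q,k}(W)]$ for $q=1,2$.

Let $\varphi$ be an $\F_0$-measurable maximizer for $\Psi_{1,k}(\hat w)$, and hold $\varphi(t/h)$ units of asset 2 on $(0,Jh]$. The expected net gain is $\eps E[\Psi_{1,k}(\hat w)]$. We apply Lemma \ref{lem:compound} and let $\eps\to0$, then $k\to\infty$, then $J\to\infty$. By monotone convergence, \eqref{psi} and Lemma \ref{lem:bm},
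\[
\liminf_{\eps\to0}\frac h\eps V_2(\eps)\ge\frac12.
\]

Now assume $R_j\to0$, so that $R\to0$. Let $\varphi$ be the maximizer for $\Psi_{2,k}(\hat w)$, and hold $(\eps/h)\varphi(t/h)$ units. In the notation of Lemma \ref{lem:compound},
\[
E[g|\F_0]=R^2\Big(\int\varphi\,d\hat w-\TV(\varphi)\Big),\qquad
\Var[g|\F_0]\le R^2\int\varphi^2dt,\qquad\|g^*\|_3=O(R).
\]
The middle inequality holds because conditioning decreases the covariance matrix of a Gaussian vector. Therefore
\[
K(\eps)\wedge I(\eps)\ge\frac{R^2}{Jh}\big(E[\Psi_{2,k}(\hat w)]-O(R)\big).
\]
Taking the same three limits gives $\liminf_{\eps\to0}(h/\eps)^2(K(\eps)\wedge I(\eps))\ge\pi^2/48$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:exact}]
Fix an integer $J$ and $\eta\in(0,1/4)$. Set $b=Jh$ and $r=1-2\eta$. By Lemma \ref{lem:local}, we can let $\gamma=\gamma(\eps)$ tend to zero so slowly that
\[
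\big\|E[B^2_{\gamma h}|\F_{-b}]-RW_{\gamma h}\big\|_2=o(\gamma\eps).
\]
Define
\[
D_t=\frac1{\gamma h}\int_0^tE[B^2_{s+\gamma h}-B^2_s|\F_{s-b}]\,ds.
\]
The increments of $D$ on a block $[ib,(i+1)b]$ are $\F_{ib}$-measurable. Moreover, $(B^1,B^2-D,D)$ is a Gaussian market with the same filtration as $B$. By stationarity,
\[
\Big\|D_{th}-\frac R{\gamma h}\int_0^{\gamma h}(W_{y+th}-W_y)dy\Big\|_2\le t\cdot o(\eps)
\]
uniformly in $t\ge0$. Hence, for $t\le2J$,
\begin{equation}\label{D}
\|D_{th}\|_2\le C_J\eps\sqrt t,\qquad\|D_{th}-RW_{th}\|_2=o(\eps).
\end{equation}
By Kolmogorov's criterion, $w^\eps_t:=D_{th}/\eps$ converges in law to $W$ in $C[0,J]$, and its $\frac14$-H\"older constant is bounded in every $L^q$. So, by Lemma \ref{lem:taut}, $E[e_{q,r}(w^\eps)]\to E[e_{q,r}(W)]$ for $q=1,2$, and the Lipschitz constant of the taut string of $w^\eps$ is bounded in $L^2$.

Let $d$ be the forecast pseudo-metric of either $B^1$ or $B^2-D$. By \eqref{holder}, \eqref{D} and Lemma \ref{lem:local}, the function $t\mapsto d(th)/\eps$ on $[0,2J]$ is at most $C_Jt^{1/4}$ and tends to zero pointwise. The triangle inequality makes these functions equicontinuous, so the convergence is uniform. It follows that $\mathcal S(2b)=o(\eps)$. Also, $\mathcal N(2b,x\eps)\le1+C_Jx^{-4}$, and this packing number equals one when $x\eps\ge d^*(2b)$. Thus $\mathcal E(2b)=o(\eps)$ as well.

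We can therefore apply Lemma \ref{lem:shadow} to $B^1$ and to $B^2-D$ with a tolerance $\delta'=o(\eps)$. To the second of the resulting processes, add the taut string of $D$ with radius $r\eps$, constructed separately on each block. This string is continuous, and its derivative on a block is known at the start of the block. For small $\eps$ we obtain a process $S=L+N+\int\mu\,dt$ with $|S^\nu-B^\nu|\le(1-\eta)\eps$. By \eqref{block} and \eqref{ub0}, applied to one asset at a time,
\[
V_1(\eps)=o(\eps/h),\qquad V_2(\eps)\le\frac\eps h\left(\frac{E[e_{1,r}(W)]}J+o(1)\right).
\]
Letting $\eps\to0$, then $J\to\infty$, then $\eta\to0$ proves the upper bounds in (a), by Lemma \ref{lem:bm}.

Now assume $R_j\to0$, so that $\eps=o(\sqrt b)$. We have $\|L^\nu_b-B^\nu_b\|_2=O(\eps)$, and $|E[B^1_bB^2_b]|=O(\eps\sqrt b)$ by \eqref{holder}. Hence the covariance matrix of $L$ tends to the identity, and $\sigma\to1$. Apply \eqref{ub2} with $\delta=\eta\eps$. On each block, $\sup|\mu|$ has $L^2$ norm $O(\eps/h)$, and the increment of $\tr\langle N\rangle$ has $L^2$ norm $O(\delta'^2)$. So the second term of \eqref{ub2} is $O(\delta'^2/h^2)=o(\eps^2/h^2)$. We conclude that
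\[
K(\eps)\vee I(\eps)\le\frac{\eps^2}{h^2}\left(\frac{E[e_{2,r}(W)]}{2(1-\eta)^2J}+o(1)\right).
\]
The same three limits give the constant $\pi^2/48$.
\end{proof}

\subsection{Proofs of Corollary \ref{coro} and Proposition \ref{prop:scale}}

\begin{proof}[Proof of Corollary \ref{coro}]
Taking $\rho=0$ gives $\Delta(h)^2\le\sum_j\omega_j(h)R_j^2$. In the other direction, $q_j(\rho)\ge(|R_j|-|\rho|)^2$. So, for every $\rho$,
\begin{equation}\label{pair}
q_j(\rho)+q_{j+l}(\rho)\ge R_j^2/8\qquad\text{whenever }|R_{j+l}|\le|R_j|/2.
\end{equation}
Note also that $\omega_{j+l}\ge2^{-l}\omega_j$ for $l\ge0$.

(a) By \eqref{pair} with $l=1$, we have $\Delta(h)^2\asymp\omega_j(h)R_j^2$. Hence $\Phi(h)\asymp|R_j|2^{j/2}h$ for $h\le2^{-j}$, and $\Phi(h)\asymp|R_j|2^{-j/2}\sqrt{\log(e2^jh)}$ for $h\ge2^{-j}$. Inverting $\Phi$ and using Theorem \ref{thm:explicit} gives the claim.

(b) For a suitable fixed $l$, \eqref{pair} applies to all large $j$. Hence $\Delta(h)^2\asymp\sum_{j\ge0}\omega_j(h)4^{-\alpha j}$ as $h\to0$. In the three cases, both $\Delta(h)$ and $\Phi(h)$ are thus of order $h^{1/2+\alpha}$, $h\sqrt{\log(1/h)}$ and $h$, respectively. Now apply Theorem \ref{thm:explicit}.

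(c) The function $v$ is bounded if and only if $\Phi(h)/h$ is bounded, which holds if and only if $\Delta(h)/h$ is bounded. As $h\downarrow0$, $\omega_j(h)/h^2$ increases to $2^j$. The minimizing $\rho$ always lies in $[-1,1]$. By compactness and Fatou's lemma, $\Delta(h)/h$ is bounded if and only if $\sum_j2^jq_j(\rho)<\infty$ for some $\rho$. This sum equals $(2\pi)^{-1}\int|f-\rho|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Let $f_0$ and $\mathcal T_0$ correspond to $R_j=R$ and $\theta_j=2^{-j}\theta$ for all $j\in\mathbb Z$. Suppose that $\mathcal T_01_1$ vanished on a half-line. Then $\mathcal T_01_1-R1_{[\theta,\theta+1]}$ would be supported in a half-line, and its Fourier transform would vanish on $\Lambda_0$. By the boundary uniqueness theorem for the Hardy space $H^2$, it would be zero. This would force $f_0(\lambda)=Re^{-\sqrt{-1}\theta\lambda}$ a.e., which is false on $\Lambda_1$. So $\mathcal T_01_1$ has positive norm on both $(-\infty,0)$ and $(1,\infty)$.

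Since $f_0(2\lambda)=f_0(\lambda)$, the two norms in \eqref{hankel} for $\mathcal T_0$ are positive multiples of $\sqrt h$ along $h=2^{-k}$. The function $f-f_0$ is bounded and compactly supported, so $\|(\mathcal T-\mathcal T_0)1_h\|=O(h)$. Hence $\Gamma_\nu(h)\ge\max_{u\le h}d_\nu(u)\ge c\sqrt h$ for small $h$, some $c>0$ and $\nu=1,2$. By \eqref{GammaPhi}, we also have $\Gamma_\nu(h)\lesssim\sqrt h$. Theorem \ref{thm:general} with $h\asymp\eps^2$ completes the proof.
\end{proof}

\appendix
\section{Appendix: Gaussian filtrations and taut strings}
\setcounter{equation}{0}
\numberwithin{equation}{section}

The facts below are essentially known. We prove them in the forms used above.

\begin{lemA}\label{lem:filtration}
In a Gaussian market, $(\F_t)$ is right-continuous. Every square-integrable martingale is continuous and has an absolutely continuous bracket.
\end{lemA}

\begin{proof}
The time shifts form a strongly continuous orthogonal group $(U_t)$ on the Gaussian space of $B$. On this space, conditioning on $\F_t$ is the projection $P_t=U_tP_0U_{-t}$. If $\xi$ is in the domain of the generator of $(U_t)$, the Gaussian martingale $P_t\xi$ has the continuously differentiable variance $\|P_0U_{-t}\xi\|_2^2$. Hence
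\[
E[e^\xi|\F_t]=\exp\big(P_t\xi+\tfrac12\|\xi-P_t\xi\|_2^2\big)
\]
has a continuous version with an absolutely continuous bracket. These variables $e^\xi$ span a dense subspace of $L^2(\sigma(B))$. Both properties pass to $L^2$ limits, by the Doob and Kunita-Watanabe inequalities. Continuity of all these martingales implies right-continuity of the completed filtration.
\end{proof}

Let $J$ be a positive integer, $r>0$ and $w\in C[0,J]$. Call an absolutely continuous function $g$ \emph{admissible} if $|g-w|\le r$ and $g=w$ at $0$ and $J$. The \emph{taut string} of $w$ with radius $r$ is the unique admissible $\ell$ that minimizes $\int_0^J\dot\ell^2dt$. Set $e_{q,r}(w)=\int_0^J|\dot\ell|^qdt$.

By the first-order conditions, $\ell$ is locally concave where $\ell<w+r$ and locally convex where $\ell>w-r$. These two open sets cover $[0,J]$, and both contain its endpoints. So $\dot\ell$ has bounded variation, increases only on $\{\ell=w+r\}$, and decreases only on $\{\ell=w-r\}$. The same is true of $\varphi=F(\dot\ell)$ for every non-decreasing $F:\mathbb R\to\mathbb R$. Integration by parts gives
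\begin{equation}\label{dual}
\int_0^J\varphi\,dw=\int_0^J\varphi\dot\ell\,dt+r\int_{(0,J)}|d\varphi|.
\end{equation}
Likewise, for every continuous $g$ of bounded variation with $|g-w|\le r$ and $g_0=w_0$,
\begin{equation}\label{compare}
\int_0^J\varphi\,d\ell\le\int_0^J\varphi\,dg+|\varphi_J|\,|g_J-w_J|.
\end{equation}

\begin{lemA}\label{lem:taut}
The taut string minimizes $\int_0^JF(\dot g)dt$ over admissible $g$ for every convex $F:\mathbb R\to\mathbb R$. The functionals $e_{1,r}$ and $e_{2,r}$ are continuous on $C[0,J]$. If $H_i$ is the $\frac14$-H\"older constant of $w$ on $[i-1,i]$, then
\[
\|\dot\ell\|_\infty\le C_r\max_i(1+H_i)^4,\qquad e_{3,r}(w)\le C_r\sum_{i=1}^J(1+H_i)^{12}.
\]
\end{lemA}

\begin{proof}
The first claim follows from convexity and \eqref{compare} with $\varphi=F'_+(\dot\ell)$. It shows that $e_{q,r}$ is a convex functional of $w$. Take a Lipschitz function that is admissible for $w$ with radius $r/2$. After an affine correction, it is admissible with radius $r$ for any path within $r/4$ of $w$. So $e_{q,r}$ is locally bounded, and hence continuous.

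Finally, interpolate $w$ linearly on $[i-1,i]$ with $1+\lfloor(H_i/r)^4\rfloor$ equal steps. The result is admissible, and its slope on that interval is at most $C_r(1+H_i)^4$ in absolute value. Compare it with $\ell$, using $F(x)=(|x|-a)_+$ and $F(x)=|x|^3$.
\end{proof}

The first limit below is the truncated variation rate of Brownian motion (cf.\ \cite{LM2013}). The second is due to \cite{LS2015,LP2024}.

\begin{lemA}\label{lem:bm}
For a standard Brownian motion $W$, as $J\to\infty$,
\[
\frac{E[e_{1,r}(W)]}J\to\frac1{2r},\qquad
\frac{E[e_{2,r}(W)]}J\to\frac{\pi^2}{24r^2},\qquad
\frac{E[\|\dot\ell\|_\infty]}J\to0.
\]
\end{lemA}

\begin{proof}
Lemma \ref{lem:taut} gives $E[\|\dot\ell\|_\infty^2]=O(J)$, which proves the last claim.

For $a\ge0$, reflect $W_t-at$ in $[-r,r]$. That is, write $W_t-at=y_t+A^+_t-A^-_t$, where $|y|\le r$, $y_0=0$, and $A^\pm$ starts from zero and increases only when $y=\pm r$. Applying \eqref{compare} with $\varphi=1_{\{\dot\ell>a\}}$ and $g=W-y$, we obtain $\int_0^J(\dot\ell-a)_+dt\le A^+_J+r$.

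Conversely, all the increase of $A^+$ takes place on finitely many disjoint intervals on which $A^-$ is constant. We can choose each of them to start at $0$ or at a point where $y=-r$, and to end at a point where $y=r$. Then $\ell\le g$ at its start and $\ell\ge g$ at its end. So $\int_0^J(\dot\ell-a)_+dt\ge A^+_J$.

The stationary density of $y$ is proportional to $e^{-2ax}$, and $E[A^+_J]/J$ tends to half its value at $r$ (see \cite[Chapter 5]{Harrison1985}). Hence
\[
\frac1JE\int_0^J(\dot\ell-a)_+dt\to\frac a{e^{4ar}-1},
\]
where the limit is $1/(4r)$ for $a=0$. The case $a=0$ and symmetry prove the first claim. By Lemma \ref{lem:taut}, the left side is at most $C_r(1\wedge a^{-2})$ for all $J$. Since $x^2=2\int_0^\infty\{(x-a)_++(-x-a)_+\}da$, dominated convergence gives
\[
\frac{E[e_{2,r}(W)]}J\to4\int_0^\infty\frac a{e^{4ar}-1}da=\frac{\pi^2}{24r^2}.\qedhere
\]
\end{proof}

{\small
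\begin{thebibliography}{99}

\bibitem{BDR2022} P. Bank, Y. Dolinsky and M. R\'asonyi. What if we knew what the future brings? Optimal investment for a frontrunner with price impact. \emph{Appl. Math. Optim.} 86, 2022.

\bibitem{BLM2013} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CPSY2018} C. Czichowsky, R. Peyre, W. Schachermayer and J. Yang. Shadow prices, fractional Brownian motion, and portfolio optimisation under transaction costs. \emph{Finance Stoch.} 22, 161--180, 2018.

\bibitem{LDPB2012} J. de Lataillade, C. Deremble, M. Potters and J.-P. Bouchaud. Optimal trading with linear costs. arXiv:1203.5957, 2012.

\bibitem{Dudley1967} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 290--330, 1967.

\bibitem{Epps1979} T. W. Epps. Comovements in stock prices in the very short run. \emph{J. Amer. Statist. Assoc.} 74, 291--298, 1979.

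\bibitem{Fernique1975} X. Fernique. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. In \emph{Lecture Notes in Math.} 480, 1--96. Springer, 1975.

\bibitem{GNR2019} P. Guasoni, Z. Nika and M. R\'asonyi. Trading fractional Brownian motion. \emph{SIAM J. Financial Math.} 10, 769--789, 2019.

\bibitem{Harrison1985} J. M. Harrison. \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

\bibitem{HK2016} T. Hayashi and Y. Koike. Wavelet-based methods for high-frequency lead-lag analysis. \emph{SIAM J. Financial Math.} 9, 1208--1248, 2018.

\bibitem{HK2017} T. Hayashi and Y. Koike. Multi-scale analysis of lead-lag relationships in high-frequency financial markets. arXiv:1708.03992, 2017.

\bibitem{HKarb} T. Hayashi and Y. Koike. No arbitrage and lead-lag relationships. arXiv:1712.09854, 2017.

\bibitem{HRY2013} M. Hoffmann, M. Rosenbaum and N. Yoshida. Estimation of the lead-lag parameter from non-synchronous data. \emph{Bernoulli} 19, 426--461, 2013.

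\bibitem{HA2014} N. Huth and F. Abergel. High frequency lead/lag relationships: Empirical facts. \emph{J. Empirical Finance} 26, 41--58, 2014.

\bibitem{JK1995} E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{J. Econom. Theory} 66, 178--197, 1995.

\bibitem{Kelly1956} J. L. Kelly. A new interpretation of information rate. \emph{Bell System Tech. J.} 35, 917--926, 1956.

\bibitem{Koike2016} Y. Koike. On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614, 2016.

\bibitem{Kurtz1975} T. G. Kurtz. Semigroups of conditioned shifts and approximation of Markov processes. \emph{Ann. Probab.} 3, 618--642, 1975.

\bibitem{LRR2025} M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. \emph{Ann. Statist.} 53, 2025.

\bibitem{LP2024} M. Lifshits and A. Podchishchailov. Asymptotic distribution of the derivative of the taut string accompanying Wiener process. Preprint, 2024.

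\bibitem{LS2015} M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.} 125, 401--427, 2015.

\bibitem{LM2013} R. M. \L ochowski and P. Mi\l o\'s. On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.} 123, 446--474, 2013.

\bibitem{MW2000} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28, 713--724, 2000.

\bibitem{SHK2026} T. Shiotani, T. Hayashi and Y. Koike. On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871, 2026.

\bibitem{TTK2011} K. Takeuchi, A. Takemura and M. Kumon. New procedures for testing whether stock price processes are martingales. arXiv:0907.3273, 2009.

\bibitem{Talagrand1987} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 99--149, 1987.

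\end{thebibliography}
}

\end{document}
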